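# Finding short optimality certificates for canonical DC problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Outer approximation algorithms for the canonical DC problem stop when two polyhedra, enclosing a level set and the polar of the reverse convex set, pass a bilinear test. We ask how hard it is to prove that a given value is approximately optimal when some pair with only $\kappa$ inequalities would pass this test with half the tolerance. The cost is the number of separation and linear optimization queries to the convex data; the work inside the bilinear oracle is not counted. Suppose that the level set and the reverse convex set lie between the balls of radii $1/H$ and $H$ in $\mathbb R^n$, and that the tolerance is $1/H$. For $n\ge8$, $H\ge(2n)^{12}$ and $H\le\kappa\le H^n$, we prove that the randomized query complexity is $\exp\Theta(\sqrt{n\log\kappa\,\log H})$. The upper bound comes from a new cut generation subprocedure, and the lower bound holds for every algorithm. The standard subprocedure can need $e^{\Omega(n)}$ oracle calls even when $4n$ inequalities suffice.

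**Keywords** DC problems · Polar set · Optimality certificates · Cutting plane algorithms · Query complexity

## 1 Introduction

The canonical DC (CDC) problem minimizes a linear function over the difference of two convex sets. Its global optimality condition is an inclusion between convex sets, which outer approximation methods check by replacing the smaller set with a polyhedron [18]. Bigi, Frangioni and Zhang [3] approximate both sets. They enclose the level set in a set $S$ and the polar of the reverse convex set in a set $Q$, and pass the pair to an oracle for bilinear maximization. They obtain six algorithms, prove that the check ends finitely at an optimal value, and point out that the descriptions of $S$ and $Q$ may become large.

The final pair $(S,Q)$ is a proof of approximate optimality. On some instances every such proof is long, since curved sets need many facets. On others a short proof exists, and the algorithm may simply be choosing the wrong cuts. This suggests the following question.

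> *If a few inequalities would make the oracle stop, how much work does it take to make it stop?*

Let $\kappa$ be the number of these inequalities, and let $H$ bound both the conditioning of the data and the inverse tolerance. Discretizing all possible cuts costs $H^{O(n)}$. In the range stated in the abstract, we show that the logarithm of the true cost is the geometric mean of $\log\kappa$ and $n\log H$, up to constant factors. For instance, the cost is $n^{\Theta(\sqrt n)}$ when $\kappa$ and $H$ are sufficiently large powers of $n$. Thus a short certificate makes the check subexponential, but no method makes it polynomial.

Related work has addressed different measures of cost. Pirani [17] gives worst-case bounds on the number of cuts for DC functions with a smooth convex component. Eisenbrand et al. [7] relate the worst-case query complexity of containment to approximation by polytopes. Kellner and Theobald [11] study sum of squares certificates for the inclusion of one explicitly given polytope in another. Clarkson [5] and Brönnimann and Goodrich [4] find nearly smallest nested polytopes by reweighting an explicit list of candidate inequalities.

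Our algorithm uses that reweighting. It also uses an idea from learning theory: guess several points that are cut off by one unknown halfspace, and then sample halfspaces consistent with the guess. This idea underlies the subexponential learning algorithms of Alman, Patel and Servedio [2] and of Patel and Vempala [16]. The latter learn an intersection of $k$ halfspaces with margin $\rho$ in time $\exp O(\sqrt{n\log k\,\log(1/\rho)})$, up to polynomial factors, which is the same form as our upper bound. In our setting the points come from an adversarial oracle, and two polyhedra must be built together. Our lower bound is unconditional and matches all three factors under the root. It linearizes squared affine functions, a device that also produces a square root of the dimension in halfspace range searching [1].

Section 2 defines certificates and queries, and shows that the cuts of [3] can miss a short certificate. Section 3 presents the new subprocedure. Section 4 proves the matching lower bound, and Sect. 5 compares the results.

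## 2 The canonical DC problem and its certificates

Consider
$$\text{(CDC)}\qquad \min\{dx \mid x\in\Omega\setminus\operatorname{int}C\},$$
where $\Omega,C\subseteq\mathbb R^n$ are closed and convex. As in [3], we assume
$$0\in\operatorname{int}\Omega\cap\operatorname{int}C,\qquad dx>0\quad\forall x\in\Omega\setminus\operatorname{int}C. \tag{1}$$
Fix a feasible value $\gamma$ and put $D=\{x\in\Omega\mid dx\le\gamma\}$. Let $B$ be the Euclidean unit ball, and suppose that a number $R\ge2$ is known with
$$R^{-1}B\subseteq D\subseteq RB,\qquad R^{-1}B\subseteq C\subseteq RB. \tag{2}$$
The polar sets $D^*$ and $C^*$ satisfy the same inclusions. Logarithms are natural.

### 2.1 Oracles, certificates and queries

Write
$$V(S,Q)=\sup\{vz-1\mid z\in S,\ v\in Q\}.$$
The approximate optimality condition of [3] with tolerance $\delta$ is $V(D,C^*)\le\delta$. The *oracle* $\Theta$ has parameters $\varepsilon,\varepsilon'\in(0,1]$ and receives sets $S\supseteq D$ and $Q\supseteq C^*$. It either *stops*, certifying $V(S,Q)\le\varepsilon'/\varepsilon$, or returns $(z,v)\in S\times Q$ with
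$$vz-1\ge\varepsilon V(S,Q)>\varepsilon'. \tag{3}$$

Every nontrivial linear inequality valid for $D$ can be written as $pz\le1$ with $p\in D^*$. The same holds for $C^*$, with $p\in C$.

**Definition 1** A *certificate of tolerance* $\eta$ is a pair of finite sets $P^1\subseteq D^*$ and $P^2\subseteq C$ such that
$$S=\{z\mid pz\le1\ \ \forall p\in P^1\},\qquad Q=\{v\mid pv\le1\ \ \forall p\in P^2\}$$
satisfy $V(S,Q)\le\eta$. Its *size* is $|P^1|+|P^2|$.

In particular, a polyhedron lying between $D$ and a polytope $C$ gives a certificate of tolerance $0$, with $P^2$ the vertex set of $C$.

A *supporting pair* of a convex body $K$ with $0\in\operatorname{int}K$ is a pair $(x,p)\in K\times K^*$ with $px=1$. A *query* names a nonzero vector and one of the sets $D$, $C$ or, if it is bounded, $\Omega$. It asks for a supporting pair in which a prescribed component is a positive multiple of the vector.

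Prescribing $x$ gives the cutting step of [3, Subprocedure 1], while prescribing $p$ is linear maximization over $K$. Queries therefore provide separation oracles for both $K$ and $K^*$. A call to $\Theta$ on sets that the algorithm has constructed is not a query.

### 2.2 The standard cuts can miss a short certificate

The six algorithms of [3] share their Subprocedure 2, which cuts off the pair returned by $\Theta$ at its radial projections. It ends when $\Theta$ stops or when a criterion $\Upsilon$ detects a new feasible value. The following example is in the spirit of Nemirovski's example for Kelley's method [15, Sect. 3.3].

**Proposition 1** *Let $n\ge2$ and $\varepsilon'/\varepsilon<1/3$. There is an instance with $R=O(n)$ whose optimal value has a certificate of size $4n$ and tolerance $0$, and which has the following property. For suitable initial polytopes and an oracle that returns exact maximizers, Subprocedure 2 of [3] makes at least $\frac12e^{(n-1)/32}$ oracle calls at the optimal value, in each of its six versions.*

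*Proof* Put $k=n-1$, write $x=(y,u)\in\mathbb R^k\times\mathbb R$, and let $dx=u$. Define
$$\Omega=\{y\in[-1,1]^k\mid \|y\|\le\sqrt k/2\}\times[-1,2],\qquad C=E\times[-2,1],$$
where $E$ is the simplex given by $y_1\le3/2$, $y_j\le3$ for $j\ge2$, and $\sum_jy_j\ge-3k$. Condition (1) holds, and the optimal value is $\gamma=1$. We have $D\subseteq[-1,1]^n\subseteq C$, and $C$ has $2n$ vertices. This gives the certificate.

Start from $S=[-2,2]^k\times[-1,1]$ and $Q=C^*$. Then $V(S,Q)=1/3$. This value is attained by $v=\frac23e_1$ together with each vertex $(2\tau,1)$, where $\tau\in\{-1,1\}^k$ and $\tau_1=1$. Let the oracle return such a pair as long as one survives.

The radial projection of $(2\tau,1)$ on the boundary of $D$ is $(\tau/2,1/4)$, where the only supporting inequality is $\tau y\le k/2$. It removes $(2\tau',1)$ only if $\tau\tau'>k/4$. By Hoeffding's inequality, this happens for at most $2^ke^{-k/32}$ vectors $\tau'$. Hence at least $\frac12e^{k/32}$ calls are needed to remove all $2^{k-1}$ vertices.

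The criterion $\Upsilon$ does not hold in the meantime. In two versions it requires the radial projection of $z$ on the boundary of $C$, namely $(3\tau/2,3/4)$, to belong to $\Omega$. In the other four it requires a feasible value below $1$. □

## 3 An algorithm for finding certificates

The subprocedure below samples its cuts from $K^1=D^*$ and $K^2=C$. It gives more weight to cuts that remove several earlier answers of the oracle at once. The weights form a mixture of uniform measures on convex sets, so they can be sampled without listing all candidate cuts.

### 3.1 Sampling tools

We use two standard facts, in the real number model.

**Fact 1** ([8, Chaps. 3 and 4], [6], [12,13]) *Let $K\subseteq RB$ be a compact convex set with a separation oracle, and let $0<\rho<R$. With $\operatorname{poly}(n,\log(R/\rho))$ calls and operations, the ellipsoid method either establishes that $K$ contains no ball of radius $\rho$, or finds a rounding of $K$, that is, an affine image lying between concentric balls of ratio $\operatorname{poly}(n)$. Given a rounding and $\beta\in(0,1/2)$, each of the following takes $\operatorname{poly}(n,\log(1/\beta))$ calls and operations:*

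- *estimating $\operatorname{vol}K$ within a factor $2$, with failure probability at most $\beta$;*
- *drawing a point of $K$ whose law is within total variation distance $\beta$ of the uniform law.*

**Fact 2** ([9,14]) *There is an absolute constant $c_0$ with the following property. For any probability measure on $\mathbb R^n$ and any $\theta\in(0,1/2)$, a sample of $\lceil c_0n\theta^{-1}\log(1/\theta)\rceil$ independent points meets every closed halfspace of measure at least $\theta$, with probability at least $1-\theta$.*

### 3.2 The subprocedure

Given integers $\kappa\ge2$ and $m\ge1$, put
$$\rho=\frac{\varepsilon'}{42R\sqrt n},\qquad L=\log\frac R\rho,\qquad \Lambda=3e^{nL/m},\qquad T=\kappa m,\qquad\theta=\frac1{4\Lambda T},$$
and let $s$ be the sample size in Fact 2. Denote the answer to the $i$th oracle call by $(\xi_i^1,\xi_i^2)=(z,v)$. For $j=1,2$ and a set $I$ of call indices, define
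$$K^j_I=\{p\in K^j\mid p\,\xi^j_i\ge1+\varepsilon'/14\ \ \forall i\in I\}.$$
The subprocedure maintains two families $\mathcal I^j$ of index sets. They determine the measures
$$\nu^j(A)=\sum_{I\in\mathcal I^j}\Lambda^{|I|}\operatorname{vol}(A\cap K^j_I). \tag{4}$$

---

**Subprocedure A** Certificate search

0. Set $\mathcal I^1=\mathcal I^2=\{\emptyset\}$ and $i=1$. Round $K^1$ and $K^2$ and estimate their volumes.
1. For $j=1,2$, draw a set $P^j$ of $s$ independent points as follows. Choose $I\in\mathcal I^j$ with probability proportional to $\Lambda^{|I|}$ times the estimated volume of $K^j_I$, and then sample from $K_I^j$.
2. Call $\Theta$ on the polyhedra defined by $P^1$ and $P^2$, each intersected with $[-R,R]^n$. If $\Theta$ stops, return their inequalities.
3. Record the answer $(\xi^1_i,\xi^2_i)$. For $j=1,2$ and each current $I\in\mathcal I^j$ with $|I|<m$, apply Fact 1 to $K^j_{I\cup\{i\}}$. If a rounding is found, add $I\cup\{i\}$ to $\mathcal I^j$ and estimate the volume.
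4. If $i=T$, report failure. Otherwise set $i=i+1$ and go to Step 1.

---

Each family has at most $\sum_{k\le m}\binom Tk\le(e\kappa)^m$ members. We apply Fact 1 with
$$\beta=\frac1{12\,((e\kappa)^m+Ts)}.$$

### 3.3 Analysis

The first lemma shows that every answer of the oracle is removed by a whole ball of cuts near some member of a given certificate.

**Lemma 1** *Let $(\bar P^1,\bar P^2)$ be a certificate of tolerance $\varepsilon'/2$. For each answer $(\xi^1_i,\xi^2_i)$ there are $j\in\{1,2\}$ and $p\in\bar P^j$ such that*
$$(1-\varepsilon'/42)\,p+\rho B\subseteq K^j_{\{i\}}.$$

*Proof* Let $\alpha_j=\max\{1,\max_{p\in\bar P^j}p\,\xi_i^j\}$. The points $\xi^j_i/\alpha_j$ belong to the two polyhedra of the certificate. By (3),
$$\alpha_1\alpha_2\ge\frac{1+\varepsilon'}{1+\varepsilon'/2}\ge1+\frac{\varepsilon'}3\ge\Bigl(1+\frac{\varepsilon'}7\Bigr)^2 .$$
Hence $p\,\xi^j_i\ge1+\varepsilon'/7$ for some $j$ and some $p\in\bar P^j$.

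Put $\eta=\varepsilon'/42$. A point of the stated ball has the form $p'=(1-\eta)p+\eta w$ with $\|w\|\le1/(R\sqrt n)$. By (2) we have $w\in K^j$, so $p'\in K^j$. Since $\|\xi_i^j\|\le R\sqrt n$,
$$p'\xi^j_i\ge(1-\eta)(1+\varepsilon'/7)-\eta\ge1+\varepsilon'/7-3\eta=1+\varepsilon'/14. \qquad\square$$

**Theorem 1** *Whenever Subprocedure A returns at Step 2, its output is a certificate of tolerance $\varepsilon'/\varepsilon$. If a certificate of size at most $\kappa$ and tolerance $\varepsilon'/2$ exists, it returns with probability at least $2/3$, for any oracle $\Theta$. For a fixed polynomial $\pi$ in $n,m,L,\log\kappa$, it always uses*

- *at most $\kappa m$ calls to $\Theta$, each with at most $\kappa e^{nL/m}\pi$ inequalities;*
- *at most $\bigl((e\kappa)^m+\kappa^2e^{nL/m}\bigr)\pi$ queries and arithmetic operations outside $\Theta$.*

*Proof* All sampled points lie in $K^1$ or $K^2$, and the box contains $D$ and $C^*$. This proves the first assertion. The cost bounds follow from Fact 1, the bound on $|\mathcal I^j|$, and $s=O(n\Lambda T\log(\Lambda T))$.

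By the choice of $\beta$ and a coupling, outside an event of probability at most $1/6$ all volume estimates are correct and all samples from the sets $K_I^j$ can be treated as exactly uniform. The law used in Step 1 then dominates one quarter of the normalized measure (4).

Apply Fact 2 to each sample, conditionally on the past. Outside a further event of probability at most $2T\theta\le1/6$, at every iteration the set $P^j$ meets every closed halfspace carrying at least a fraction $4\theta$ of $\nu^j$. Suppose that neither exceptional event occurs and that $\Theta$ returns a pair $T$ times. We derive a contradiction.

Let $W_i^j$ be the total mass of $\nu^j$ after $i$ iterations. Since $p\,\xi_i^j\le1$ for all $p\in P^j$, the sample misses the halfspace $\{p\mid p\,\xi^j_i\ge1+\varepsilon'/14\}$. This halfspace therefore has mass at most $4\theta W^j_{i-1}$. Step 3 adds at most $\Lambda$ times that mass, so
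$$W^j_i\le(1+1/T)\,W^j_{i-1},\qquad\text{and hence}\qquad W^j_T\le e\,R^n\operatorname{vol}B. \tag{5}$$

Lemma 1 assigns each of the $T=\kappa m$ answers to a member of the short certificate. Some member, say in $\bar P^j$, receives at least $m$ answers. Let $I$ consist of the first $m$ of their indices. For every initial segment $I'$ of $I$, the set $K^j_{I'}$ contains a ball of radius $\rho$. These segments are therefore added to $\mathcal I^j$ in turn, and
$$W_T^j\ge\Lambda^m\rho^n\operatorname{vol}B=3^mR^n\operatorname{vol}B .$$
This contradicts (5). □

The parameter $m$ trades the size of the polyhedra against the number of queries. Balancing the two gives the following bound.

**Corollary 1** *If $\kappa\le e^{nL}$, the choice $m=\lceil\sqrt{nL/\log\kappa}\,\rceil$ gives $O(\kappa\sqrt{nL/\log\kappa})$ oracle calls and*
$$\exp O\bigl(\sqrt{nL\log\kappa}\,\bigr)$$
*queries and operations outside $\Theta$.*

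*Proof* We have $m\le2\sqrt{nL/\log\kappa}$. Each of $m\log(e\kappa)$, $nL/m$, $\log\kappa$ and $\log\pi$ is therefore $O(\sqrt{nL\log\kappa})$. □

For the instance of Proposition 1 and a fixed $\varepsilon'$, the cost is $n^{O(\sqrt n)}$. If $\kappa$ is unknown, one can try $2,4,8,\dots$. With probability at least $2/3$, this search ends no later than at the first sufficiently large value.

## 4 A lower bound for all algorithms

Consider the instances in $\mathbb R^n$, with a feasible value $\gamma$, that satisfy (1) and (2) with $R=H$. Let $N(n,\kappa,H)$ be the least worst-case number of queries of a randomized algorithm that, with probability at least $2/3$,

- accepts if there is a certificate of size at most $\kappa$ and tolerance $1/(2H)$;
- rejects if $V(D,C^*)>1/H$.

The algorithm may do unlimited computation, it need not produce a certificate, and it must work for all correct answers to its queries.

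We construct a reference instance and two random modifications of it. One has a short certificate, the other has a better feasible point, and a few queries cannot distinguish either from the reference instance.

### 4.1 A convex set of moments

Fix integers $n,r,a,q$ such that
$$r\ge1,\qquad a\ge2\text{ is even},\qquad 2ra^2\le n,\qquad q\ge2n. \tag{6}$$
Put $b=ra$ and $[q]=\{1,\dots,q\}$, and note that $q\ge16$ and $b\le n/4$. Vectors of $\mathbb R^b$ are split into $r$ blocks of length $a$.

**Lemma 2** *At most $q^k$ points of $[q]^b$ lie within distance $1/(4\sqrt b)$ of an affine subspace of dimension $k<b$.*

*Proof* Choose $k$ coordinates that give a minor of largest absolute value in a basis of the direction space. By Cramer's rule, every other coordinate on that space is a combination of the chosen ones with coefficients in $[-1,1]$.

Suppose that two of the points agree in the chosen coordinates. Their difference is within $1/(2\sqrt b)$ of the direction space. Each of its coordinates therefore has absolute value at most $(1+\sqrt k)/(2\sqrt b)<1$, so the points coincide. □

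Let $X=(\mu_i,M_i)_{i\le r}$, where $\mu_i\in\mathbb R^a$ and $M_i$ is a symmetric $a\times a$ matrix. The coordinates of $X$ are the entries of the $\mu_i$ and the upper triangular entries of the $M_i$. Let $\Sigma(X)$ be the block diagonal matrix with blocks $\Sigma_i=M_i-\mu_i\mu_i^\top$. For $\ell\in\mathbb R^a$ and $c\in\mathbb R$, define the following affine function of $X$:
$$F_i(X;\ell,c)=\ell^\top M_i\ell-2c\,\ell\mu_i+c^2=\ell^\top\Sigma_i\ell+(\ell\mu_i-c)^2. \tag{7}$$

For a symmetric $b\times b$ matrix $\Gamma$, let $\omega(\Gamma)$ be the sum of its $b/2$ smallest eigenvalues. This is the minimum of $\operatorname{tr}(P\Gamma)$ over orthogonal projections $P$ of rank $b/2$. Hence $\omega$ is concave, and so is $X\mapsto\omega(\Sigma(X))$. Put
$$\lambda=\frac1{32b},\qquad\eta_0=\frac1{256b^3},\qquad\eta=\frac{\eta_0}{aq^2},$$
and define the compact convex set
$$G_0=\{X\mid \|X\|_\infty\le q^2,\ \ \Sigma(X)\succeq0,\ \ \omega(\Sigma(X))\ge\lambda\}.$$
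For $\ell=(\ell_1,\dots,\ell_r)\in[q]^b$, let $G_\ell$ be the subset of $G_0$ defined by
$$\sum_{i=1}^rF_i(X;\ell_i,c_i)\ge\eta_0\qquad\forall(c_1,\dots,c_r)\in[aq^2]^r. \tag{8}$$
Finally, for $y\in[q]^b$, let $X(y)=(y_i,y_iy_i^\top)_{i\le r}$.

**Lemma 3** *Let $\ell$ and $y$ be uniform on $[q]^b$.*

(i) *A fixed $X\in G_0$ lies outside $G_\ell$ with probability at most $q^{-b/2}$.*

(ii) *A fixed affine inequality valid on $G_0$ is violated by $X(y)$ with probability at most $2q^{-b/2}$.*

*Proof* (i) If $X\notin G_\ell$, then (7) gives $\ell^\top\Sigma(X)\ell<\eta_0$. The $b/2$ largest eigenvalues of $\Sigma(X)$ are at least $2\lambda/b=1/(16b^2)$, and the others are nonnegative. Thus $\ell$ is within distance $\sqrt{16b^2\eta_0}=1/(4\sqrt b)$ of a fixed subspace of dimension $b/2$. Lemma 2 gives the bound.

(ii) Let $Z$ be the set of violating $y$, and suppose that it is nonempty. The average $\bar X$ of the points $X(y)$, $y\in Z$, also violates the inequality, so $\bar X\notin G_0$.

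Let $\Gamma$ be the covariance matrix of the uniform law on $Z$. The matrix $\Sigma(\bar X)$ is its block diagonal part, which is the average of $J\Gamma J$ over all $J=\operatorname{diag}(\pm I_a,\dots,\pm I_a)$. Hence $\Sigma(\bar X)\succeq0$ and $\omega(\Sigma(\bar X))\ge\omega(\Gamma)$. Also $\|\bar X\|_\infty\le q^2$. Since $\bar X\notin G_0$, it follows that $\omega(\Gamma)<\lambda$.

Consequently, the mean squared distance of $Z$ from some affine subspace of dimension $b/2$ is less than $\lambda$. At least half of $Z$ lies within distance $\sqrt{2\lambda}=1/(4\sqrt b)$ of that subspace. By Lemma 2, $|Z|\le2q^{b/2}$. □

### 4.2 The instances

Write the points of $\mathbb R^n$ as $x=(X,t,u)$, where $u\in\mathbb R$ is the objective and $t$ collects all remaining coordinates. The vector $X$ has $ra(a+3)/2$ coordinates, so by (6) the vector $t$ has at least $b$. Label $b$ of them as $t_{ij}$, with $i\le r$ and $j\le a$. Define
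$$\psi(X,t)=\sum_{i,j}\ \min_{c\in[q]}\bigl((M_i)_{jj}-2c\,\mu_{ij}+c^2t_{ij}\bigr),$$
$$C=\{(X,t,u)\mid\psi(X,t)\ge\eta,\ \ \|(X,t)\|_1\le2nq^2,\ \ -2\le u\le1\}.$$
The function $\psi$ is concave, positively homogeneous and nondecreasing in $t$. The coordinates $t_{ij}$ serve to keep the number of vertices of $C$ small.

Let $U$ be the cube in which every coordinate of $t$ lies in $[1,3]$, and let $\mathbf 1$ be the vector of ones. For $\ell,y\in[q]^b$, put $x_y=(X(y),\mathbf1,1)$ and
$$\Omega_0=G_0\times U\times[-1,2],\qquad \Omega_\ell^+=G_\ell\times U\times[-1,2],\qquad\Omega_y^-=\operatorname{conv}(\Omega_0\cup\{x_y\}).$$
All three instances use the set $C$ and the value $\gamma=1$. We denote their level sets by $D_0$, $D_\ell^+$ and $D_y^-$, and note that $D_y^-=\operatorname{conv}(D_0\cup\{x_y\})$. The origin, with respect to which polars are taken, is placed at
$$o=(X^0,2\cdot\mathbf1,0),\qquad X^0=(0,I_a)_{i\le r}.$$

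**Lemma 4** *In all three instances, $\gamma=1$ is a feasible value, and (1) and (2) hold with $R=q^4$. Moreover, $V(D_y^-,C^*)>q^{-12}$.*

*Proof* Within distance $1/4$ of $X^0$ we have $\Sigma(X)\succeq I/2$, so this ball lies in every $G_\ell$. Thus all the level sets contain $o+B/4$.

On $G_0\times U$, formula (7) gives $\psi\ge\operatorname{tr}\Sigma(X)\ge\lambda>2\eta$. The $\ell_1$ constraint of $C$ is strict on all three sets $\Omega$. In particular, $D_0\subseteq C$. All the level sets, and $C$, lie within distance $2nq^2+2+2\sqrt n\le q^4$ of $o$. This proves (2).

A point of $\Omega_y^-$ with $u\le0$ gives weight at most $1/2$ to $x_y$. Since $\psi$ vanishes at $x_y$, concavity gives $\psi\ge\lambda/2>\eta$ at this point, so it lies in $\operatorname{int}C$. The other two sets $\Omega$ are contained in $\Omega_y^-$, and (1) follows. Their points with $u=1$ are feasible.

For the last assertion, consider the linear function
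$$f(x)=\sum_{i,j}\bigl((M_i)_{jj}-2y_{ij}\mu_{ij}+y_{ij}^2t_{ij}\bigr).$$
It satisfies $f\ge\eta$ on $C$, $f(x_y)=0$, and $\eta<f(o)\le3bq^2$. Define $v$ by $v(x-o)=(f(o)-f(x))/(f(o)-\eta)$. Then $v\in C^*$, and
$$v(x_y-o)-1>\frac{\eta}{3bq^2}=\frac1{768\,ab^4q^4}\ge q^{-12}. \qquad\square$$

**Lemma 5** *The instance $(\Omega_\ell^+,C)$ has a certificate of tolerance $0$ and size at most $q^{5r}$.*

*Proof* We first construct a polyhedron $S$ between $D_\ell^+$ and $C$. Take the bounds $\|X\|_\infty\le q^2$, $t\in U$ and $|u|\le1$, the inequalities (8), and the inequalities
$$F_i(X;e_j,c)\ge0\quad(c\in[q]),\qquad F_i(X;e_j-e_k,c)\ge0\quad(j<k,\ c\in\mathbb Z,\ |c|\le q). \tag{9}$$
By (7), all of them are valid for $D_\ell^+$. Their number is at most $2n+q^{3r}+nq$.

Let $(X,t,u)\in S$, and let $y_{ij}\in[q]$ minimize $F_i(X;e_j,c)$ over $c\in[q]$. Put
$$A_i=M_i-\mu_iy_i^\top-y_i\mu_i^\top+y_iy_i^\top.$$
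Then $F_i(X;h,hy_i)=h^\top A_ih$ for every $h\in\mathbb R^a$, and $\psi(X,\mathbf1)=\sum_i\operatorname{tr}A_i$. By (9), the diagonal of $A_i$ is nonnegative and $2(A_i)_{jk}\le(A_i)_{jj}+(A_i)_{kk}$. Since the entries of $\ell_i$ lie in $[q]$, this gives
$$\ell_i^\top A_i\ell_i\le aq^2\operatorname{tr}A_i.$$
Using (8) with $c_i=\ell_iy_i$, we obtain
$$\psi(X,t)\ge\psi(X,\mathbf1)\ge\frac{\eta_0}{aq^2}=\eta.$$
Therefore $S\subseteq C$.

It remains to count the vertices of $C=E\times[-2,1]$. Group the coordinates of $(X,t)$ into the $b$ triples $(t_{ij},\mu_{ij},(M_i)_{jj})$ and the remaining single coordinates. Both $\psi$ and the $\ell_1$ norm are sums over these groups. In each triple take the generators
$$\pm(0,0,1),\qquad\pm(0,1,0),\qquad\pm(2,k,0)\quad(k=0,\dots,2q),$$
and in each single coordinate take $\pm1$. The total number of generators is $g\le b(4q+6)+2n\le q^2-2$.

Two terms in the minimum defining $\psi$ can tie only where $2\mu_{ij}=(c+c')t_{ij}$. Hence the space of each group is covered by cones, spanned by generators, on which both functions are linear. It follows that every point $(X,t)$ is a nonnegative combination $\sum_w\alpha_ww$ of generators with
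$$\psi(X,t)=\sum_w\alpha_w\psi(w),\qquad\|(X,t)\|_1=\sum_w\alpha_w\|w\|_1.$$
Moreover, $\psi$ is superadditive and the norm is subadditive. Thus $E$ is exactly the image of the polytope
$$\Bigl\{\alpha\in\mathbb R^g_+\Bigm|\sum_w\alpha_w\psi(w)\ge\eta,\ \ \sum_w\alpha_w\|w\|_1\le2nq^2\Bigr\}$$
under the map $\alpha\mapsto\sum_w\alpha_ww$. After adding two slack variables, we see that this polytope has at most $\binom{g+2}2\le q^4/2$ vertices. So $C$ has at most $q^4$ vertices.

The inequalities of $S$ and the vertices of $C$ form a certificate of size at most $2n+q^{3r}+nq+q^4\le q^{5r}$. □

### 4.3 The query complexity

**Proposition 2** *Under (6), if $H\ge q^{12}$ and $\kappa\ge q^{5r}$, then $N(n,\kappa,H)\ge q^{b/2}/9$. This remains true if $C$ is given explicitly to the algorithm.*

*Proof* Fix an answer to every possible query on the reference instance $(\Omega_0,C)$. On the modified instances, give the same answer whenever it is correct. The set $C$ is common to all instances, so queries to $C$ never distinguish them.

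Let $(x,p)$ be the reference answer to a query on $\Omega_0$ or $D_0$. The sets of the instance $\Omega_\ell^+$ are smaller, so this answer remains correct provided that the $X$-part of $x$ lies in $G_\ell$. By Lemma 3(i), this fails with probability at most $q^{-b/2}$ for uniform $\ell$.

The sets of the instance $\Omega_y^-$ are obtained by adjoining $x_y$, so the answer remains correct provided that $p(x_y-o)\le1$. The inequality defined by $p$, restricted to $t=\mathbf1$ and $u=1$, is valid on $G_0$. By Lemma 3(ii), it is violated by $x_y$ with probability at most $2q^{-b/2}$ for uniform $y$.

Take an algorithm that makes at most $N$ queries, and fix its random choices. Its run on the reference instance is then independent of $\ell$ and $y$. By the union bound, the runs on the two modified instances differ from this run with probabilities at most $Nq^{-b/2}$ and $2Nq^{-b/2}$.

Averaging over the random choices, the two acceptance probabilities differ by at most $3Nq^{-b/2}$. By Lemmas 4 and 5, they must differ by at least $1/3$. □

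**Theorem 2** *There is an absolute constant $c$ such that, for $n\ge8$, $H\ge(2n)^{12}$ and every integer $\kappa$ with $H\le\kappa\le H^n$,*
$$\frac19\exp\Bigl(\frac1{300}\sqrt{n\log\kappa\,\log H}\Bigr)\ \le\ N(n,\kappa,H)\ \le\ \exp\Bigl(c\sqrt{n\log\kappa\,\log H}\Bigr).$$

*Proof* For the upper bound, run Subprocedure A with $R=H$, $\varepsilon=1$ and $\varepsilon'=1/H$, and accept if it returns a certificate. The oracle can be implemented by vertex enumeration, which needs no queries. Here $L=\log(42\sqrt n\,H^3)=O(\log H)$ and $\kappa\le e^{nL}$, so Theorem 1 and Corollary 1 apply.

For the lower bound, put
$$q=\lfloor H^{1/12}\rfloor,\qquad r=\min\Bigl\{\Bigl\lfloor\frac{\log\kappa}{5\log q}\Bigr\rfloor,\Bigl\lfloor\frac n8\Bigr\rfloor\Bigr\},$$
and let $a$ be the largest even integer with $2ra^2\le n$. Then (6) holds, together with $q^{12}\le H\le q^{13}$ and $q^{5r}\le\kappa$.

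The assumptions on $\kappa$ give $r\ge\log\kappa/(16\log H)$. Also $a\ge\frac12\sqrt{n/(2r)}$, so $b\ge\sqrt{nr/8}$. Therefore
$$\frac b2\log q\ \ge\ \frac1{26}\sqrt{\frac{n\log\kappa\,\log H}{128}}\ \ge\ \frac1{300}\sqrt{n\log\kappa\,\log H},$$
and Proposition 2 completes the proof. □

## 5 Comparisons and conclusions

The analysis of [3] shows that the optimality check terminates at an optimal value. The results above relate the cost of that check to its shortest certificate.

- The cuts used by the six algorithms of [3] can take $e^{\Omega(n)}$ calls to an exact oracle when a certificate of size $4n$ exists.
- With the same oracle, Subprocedure A needs only $n^{O(\sqrt n)}$ queries whenever $\kappa$, $R$ and $1/\varepsilon'$ are polynomial in $n$. The number of oracle calls is then $O(\kappa\sqrt n)$.
- In the range of Theorem 2, no algorithm improves on the exponent of Subprocedure A by more than a constant factor. In particular, for $\kappa=H\ge(2n)^{12}$ and $n\ge8$ the complexity is $\kappa^{\Theta(\sqrt n)}$. No bound polynomial in $\kappa$ and $H$ can therefore have a degree independent of the dimension.

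The lower bound allows $C$ to be known explicitly. It therefore also applies to methods that keep $Q=C^*$ and approximate only the level set.

These results concern the verification of a given value. They do not bound the effort needed to find a better feasible point, or the work done inside the bilinear oracle. We do not know whether Subprocedure A can be derandomized at comparable cost, or what the exact complexity is when $\log H$ is much larger than $\log\kappa$.
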